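# The Reach of Cyclic Symbolic Execution — An Exact Semantics for Parameterized Dynamic Logic over Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized dynamic logic $DL_p$ aims to replace the structural rules of a program logic by symbolic execution and cyclic proofs. We determine how far this method goes for sequential recursive programs. Our calculus has cut, program variables, and an oracle for arbitrary assertions about data. Program variables occur only inside modalities. We prove that a sequent is derivable exactly when, for some $d$, it holds in every solution of the recursion equations that survives a game with $d$ visible calls. Rules that are sound in all solutions and preserve the content of traced formulas add no power.

Three consequences follow. First, the calculus is complete for all instances of a productive recursion scheme if and only if the scheme is non-expansive. In particular, it cannot prove that $P=\mathit{skip}\cup(P;P)$ leaves a bit unchanged. Second, it is complete for all deterministic recursive programs, and for all recursive programs that carry a step counter. Third, over finite data it is decidable whether a cyclic proof exists, although cut formulas are unrestricted.

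## 1 Introduction

### 1.1 Background and Motivations

A program logic usually has a rule for each program construct, and these rules must be designed and justified anew for each language. Zhang's parameterized dynamic logic $DL_p$ [23] takes another route. A formula $\sigma:[\alpha]\phi$ says that every terminating run of $\alpha$ from configuration $\sigma$ establishes $\phi$. It is proved by executing $\alpha$ symbolically under its small-step semantics. A branch may be linked back to an earlier sequent, provided that every infinite path carries a *trace* of formulas that makes infinitely many execution steps.

Can this method do everything that structural rules do? Completeness and decidability were left open in [23]. A later version proves completeness under a sufficient condition on loop programs [24]. For while programs without procedures, cyclic Hoare logic is relatively complete [6].

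Recursion is harder, because one call can lead to infinitely many residual programs. This alone does not imply incompleteness. A proof may replace pending calls by a program variable, cut in a lemma about that variable, or reason about an auxiliary program. It may also *lift* structural laws, such as $[\alpha;\beta]\phi\leftrightarrow[\alpha][\beta]\phi$, from another dynamic logic. We characterize provability with all these devices available.

### 1.2 Illustration of Main Idea

Let a configuration be a bit $x$, and consider the procedure
$$P=\mathit{skip}\cup(P;P).$$
The formula $0:[P](x=0)$ is valid, and Hoare's recursion rule proves it at once.

Symbolic execution produces the programs $P$, $PP$, $PPP$, and so on. To close a cycle, one may try the following lemma, where $L$ is a program variable:
$$0:[L](x=0)\ \Rightarrow\ 0:[PL](x=0).$$
After one step the program is $PPL$. The lemma is now needed twice, for the continuations $PL$ and $L$. The trace reaches the first use. The second use concerns a cut formula, which no trace reaches.

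No other attempt succeeds. Pretend that $P$ may change the bit arbitrarily. This interpretation also solves the recursion equation, so only a cycle could exclude it. A finite proof displays at most $d$ calls in any program, for some $d$. An opponent unfolds $P$ until there are $d+1$ calls, so the proof must hide one in a variable. The opponent then lets the visible calls execute $\mathit{skip}$ and blames the changed bit on the hidden call. The trace ends without a contradiction.

We turn this argument into a game and show that it is the only obstacle to provability.

### 1.3 Main Contributions

Our results concern sequential recursive programs and assertions that cannot inspect program variables. Completeness is relative to an oracle for assertions, which may use arbitrary predicates on data.

- We give an exact semantics of provability, which is the same for a large class of calculi (Theorem 1).
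- We prove completeness for non-expansive, deterministic and clocked programs (Theorem 2).
- We show that, among productive schemes, non-expansiveness is necessary and sufficient for completeness in all instances (Theorem 3).
- We decide provability over finite data (Theorem 4).

Section 2 defines the logic. Section 3 presents the calculus and states the theorems, and Section 4 gives examples. Sections 5–7 and the appendix contain the proofs. Sections 8 and 9 discuss related and future work.

## 2 Dynamic Logic $DL_p$ over Recursive Programs

### 2.1 Programs and Program Behaviours

Let $D$ be a nonempty set of *configurations*. An *action* is a relation $a\subseteq D\times D$. We write $a;b$ for composition, and $a[s]$ and $a[U]$ for images.

**Definition 1 (Recursive Systems).** A *recursive system* consists of $D$, a finite set $N$ of *names*, and finitely many *clauses* $X\to a\cdot u$, where $X\in N$, $a$ is an action and $u\in N^*$.

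A *letter* is a name or any action. A *closed program* is a finite word of letters, read as their sequential composition. The empty word is $\downarrow$. We regard an action $a$ as having the single clause $a\to a\cdot{\downarrow}$. The transitions are
$$(Aw,s)\longrightarrow(uw,s')\qquad\text{if }A\to a\cdot u\text{ is a clause and }(s,s')\in a.$$

Assignments, tests, choice, loops and mutually recursive procedures can all be written this way. Parameters and local variables can be kept on a stack in the configuration. Branching may be infinite.

An *interpretation* $M$ assigns an action to each name. It extends to closed programs by $M(a)=a$, $M(\downarrow)=\mathit{id}$ and $M(vw)=M(v);M(w)$. Put
$$\Phi(M)(X)=\bigcup_{X\to a\cdot u}a;M(u).$$
A *solution* is a fixed point of $\Phi$. For a solution $M$ and $w\ne{\downarrow}$ we have
$$M(w)[s]=\bigcup\{M(w')[s']\mid(w,s)\longrightarrow(w',s')\}.\tag{1}$$
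The operator $\Phi$ is continuous. Its least fixed point $S$ is the standard semantics: $(s,t)\in S(w)$ iff $(w,s)\longrightarrow^*(\downarrow,t)$.

### 2.2 Syntax and Semantics

An *assertion* is a many-sorted first-order formula about data. We take the extensional approach (cf. [15]): any nonempty set may serve as a sort, and any function or relation as a symbol. Thus a failure of completeness is never due to a missing predicate on data.

A *program* is a word of letters and *program variables* $L$. Program variables do not occur in assertions, and data variables do not occur in programs.

**Definition 2 (Formulas).** Formulas are given by
$$\phi::=F\mid\neg\phi\mid\phi\wedge\phi\mid\forall y\,\phi\mid\sigma:[\alpha]\phi,$$
where $F$ is an assertion, $y$ a data variable, $\sigma$ a term of sort $D$ and $\alpha$ a program.

A *box* $\sigma:[\alpha]\phi$ binds in $\phi$ a distinguished variable $x$, which denotes the final configuration. We write $[\alpha]\phi$ for $x:[\alpha]\phi$, and $\sigma:\phi$ for $\phi[\sigma/x]$. Sequents $\Gamma\Rightarrow\Delta$ have no free $x$. We also put
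$$\sigma\leadsto_\alpha y\ =_{df}\ \neg\,\sigma:[\alpha](x\ne y).$$

An *evaluation* $\rho$ maps data variables to values and program variables to closed programs. For a solution $M$, define
$$M,\rho\models\sigma:[\alpha]\phi\quad\text{iff}\quad M,\rho[x\mapsto t]\models\phi\ \text{ for all }t\in M(\rho\alpha)[\rho\sigma].$$
The other clauses are classical. Truth depends on $\rho L$ only through $M(\rho L)$. A sequent is *valid in $M$* if it holds under every evaluation, and *valid* if it is valid in $S$.

## 3 Cyclic Proof Systems and Their Models

### 3.1 A Proof System

The calculus $\mathcal C$ has two *execution rules*, in which $y$ and $L'$ are fresh:
$$\frac{\{\Gamma,(\sigma,y)\in a\Rightarrow y:[u\beta]\phi,\Delta\}_{A\to a\cdot u}}{\Gamma\Rightarrow\sigma:[A\beta]\phi,\Delta}\ ([\alpha])$$
$$\frac{\Gamma,\sigma:\psi\Rightarrow\sigma:[\beta]\phi,\Delta\qquad\Gamma,y:[L']\psi\Rightarrow y:[L'\beta]\phi,\Delta}{\Gamma,\sigma:[L]\psi\Rightarrow\sigma:[L\beta]\phi,\Delta}\ ([L])$$
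The second rule executes an unknown program, which has either terminated or takes a step.

The calculus also has the classical first-order sequent rules, with equality, cut, weakening and contraction. Rule $(\mathit{Ter})$ closes every valid sequent of assertions. Rule $(\mathit{Sub})$ infers $\theta\Gamma\Rightarrow\theta\Delta$ from $\Gamma\Rightarrow\Delta$, where $\theta$ substitutes terms for data variables and programs for program variables. Finally, there are five axiom schemata, whose quantified variables are fresh:

| Name | Axiom |
|---|---|
| $([\downarrow])$ | $\sigma:[\downarrow]\phi\leftrightarrow\sigma:\phi$ |
| $(\langle\alpha\rangle)$ | $(\sigma,\sigma')\in a\wedge\sigma:[A\beta]\phi\to\sigma':[u\beta]\phi$, for each clause $A\to a\cdot u$ |
| $(\mathit{Seq})$ | $\sigma:[\alpha\beta]\phi\leftrightarrow\sigma:[\alpha][\beta]\phi$ |
| $(\mathit{Rel})$ | $\sigma:[\alpha]\phi\leftrightarrow\forall y\,(\sigma\leadsto_\alpha y\to y:\phi)$ |
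| $(\mathit{Com})$ | $\exists r\,\forall y\,\forall y'\,((y,y')\in r\leftrightarrow y\leadsto_\alpha y')$ |

A *trace pair* connects a box on the right side of a conclusion to a box on the right side of a premise. Context boxes are connected to their copies, as are contracted boxes. In $(\mathit{Sub})$, a box $\theta\tau$ is connected to $\tau$. In an execution rule, the displayed right-hand boxes are connected. These last pairs are *progressive* for every premise of $([\alpha])$ and for the second premise of $([L])$. No other pair is progressive.

**Definition 3 (Cyclic Proofs).** A *preproof* is a finite rooted graph of inferences. It is a *proof* if every infinite path has a tail followed by a chain of trace pairs, infinitely many of which are progressive.

### 3.2 Neutral Extensions

Our negative results do not depend on this particular list of rules. Given $M$ and $\rho$, the *content* of a box $\sigma:[\alpha]\phi$ is the triple $(\rho\alpha,\rho\sigma,B)$, where
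$$B=\{t\mid M,\rho[x\mapsto t]\not\models\phi\}.$$

**Definition 4 (Neutral Rules).** A rule with designated non-progressive trace pairs is *neutral* if the following holds. Whenever $\rho$ falsifies its conclusion in a solution $M$, some $\rho'$ falsifies a premise in $M$, and each trace pair leading to that premise has the same content at both ends.

A *neutral extension* of $\mathcal C$ may add any neutral rules. It may add finitely many auxiliary names with their own clauses. It may also add connectives and quantifiers with the usual substitution properties, provided that truth still depends on $\rho L$ only through $M(\rho L)$.

All rules of $\mathcal C$ other than the execution rules are neutral; for $(\mathit{Sub})$, take $\rho'=\rho\circ\theta$. Every axiom valid in all solutions is neutral. Hence an extension may contain quantifiers over programs, well-founded induction on data for all formulas, and every consequence of the recursion equations.

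*Remark 1 (Comparison with [23]).* The quantifiers, $([L])$, $(\mathit{Seq})$, $(\mathit{Rel})$ and $(\mathit{Com})$ are additions to the primitive rules of [23]. The box rule of [23] is $([\alpha])$ followed by a neutral inference, provided the assertions of the sequent ensure that its premises cover all transitions. Traces in [23] may also decompose a formula, but only finitely often.

That paper further admits traces through diamonds, with progress whenever the successor state has *some* terminating run. We omit these because they are unsound under nondeterminism. With clauses $W\to\mathit{id}\cdot W$ and $W\to\mathit{id}\cdot{\downarrow}$, a one-step cycle would prove $\sigma:\langle W\rangle\mathit{false}$. Their purpose is induction on terminating runs, which $\mathcal C$ obtains through $(\mathit{Com})$ and $(\mathit{Ter})$.

### 3.3 The Freezing Game

Fix an interpretation $M$ and $d\ge1$. To *freeze* an occurrence of a name $Y$ is to replace it by the action $M(Y)$. Write $v\le w$ if $v$ results from $w$ by freezing zero or more occurrences. Let $|w|$ be the number of occurrences of names in $w$.

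**Definition 5 (Game $G_d(M)$).** At a position $(w,s)$ with $w\neq{\downarrow}$, Prover chooses $v\le w$ with $|v|\le d$. Refuter then chooses a transition from $(v,s)$, which gives the next position. For a *target* $B\subseteq D$, Refuter wins if the play reaches $(\downarrow,t)$ with $t\in B$. Prover wins all other plays, including infinite and stuck ones.

We refer to Prover as "she" and to Refuter as "he". Refuter's winning positions have ordinal *ranks*. The position $(\downarrow,t)$ has rank $0$ if $t\in B$. For $w\ne{\downarrow}$, the rank of $(w,s)$ is the least $\gamma$ such that every choice of Prover has a successor of rank below $\gamma$. A position without a rank is *safe*. We use four facts.

- **(R1)** If $(w,s)$ has a rank and $v\le w$, then $(v,s)$ has a rank that is no larger.
- **(R2)** If $(w,s)$ has a rank, $w\ne{\downarrow}$ and $|w|\le d$, then some successor has a smaller rank.
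- **(R3)** If $(w,s)$ is safe, there is $v\le w$ with $|v|\le d$ such that $(v,s)$ and all its successors are safe.
- **(R4)** If $a$ is an action, $(aw,s)$ is safe and $(s,s')\in a$, then $(w,s')$ is safe.

For (R1), every choice available from $v$ is available from $w$. For (R2), Prover may freeze nothing. Fact (R3) follows from the definition of rank and (R2). Fact (R4) follows from (R3) and (R1).

**Definition 6 ($d$-Models).** An interpretation $M$ is *$d$-defensible* if, for every name $X$ and every $(s,t)\in M(X)$, Refuter wins $G_d(M)$ from $(X,s)$ for the target $\{t\}$. A *$d$-model* is a $d$-defensible solution.

Every $(d+1)$-model is a $d$-model. The next lemma is proved in Appendix A.

**Lemma 1.**

1. *If $M$ is $d$-defensible, $M\subseteq M'$ and $(s,t)\in M(w)$, then Refuter wins $G_d(M')$ from $(w,s)$ for every target containing $t$.*
2. *$S$ is a $d$-model for every $d$.*
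3. *When auxiliary names are added, every $d$-model extends to a $d$-model of the larger system.*

### 3.4 Main Theorems

**Theorem 1 (Exact Semantics).** *For a sequent $\nu$ over a recursive system, the following are equivalent:*

1. *$\nu$ is provable in $\mathcal C$;*
2. *$\nu$ is provable in some neutral extension of $\mathcal C$;*
3. *for some $d$, $\nu$ is valid in all $d$-models.*

In particular, all these calculi are sound for the standard semantics.

Erasing the actions from the clauses leaves a context-free grammar on $N$. The system is *expansive* if some name derives a word containing two occurrences of itself. It is *productive* if every name derives the empty word. It is *deterministic* if every state $(X,s)$ with $X\in N$ has at most one successor. It is *clocked* if there is a map $h$ from $D$ to the ordinals such that $h(s)<h(s')$ whenever $(X,s)\longrightarrow(u,s')$ with $X\in N$.

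**Theorem 2 (Completeness).** *If a recursive system is non-expansive, deterministic or clocked, then $S$ is its only $1$-model. Hence $\mathcal C$ proves every valid sequent over it.*

A *scheme* has action symbols in place of actions. An *instance* chooses $D$ and an action for each symbol.

**Theorem 3 (Dichotomy).** *For a productive scheme, exactly one of the following holds.*

1. *The scheme is non-expansive, and $\mathcal C$ proves every valid sequent of every instance.*
2. *The scheme is expansive. In the instance with $D=\{0,1\}$ and all actions equal to $\mathit{id}$, there is a name $Z$ for which $\cdot\Rightarrow0:[Z](x=0)$ is valid but has no proof in any neutral extension of $\mathcal C$.*

**Theorem 4 (Decidability).** *Given a recursive system with finite $D$ and a sequent whose data sorts are finite, with all actions and symbols given by tables, one can decide whether the sequent is provable in $\mathcal C$.*

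## 4 Case Studies

### 4.1 An Unprovable Frame Property

Let configurations be pairs $(n,b)\in\mathbb Z\times\{0,1\}$, and consider
$$P\to\mathit{id}\cdot{\downarrow},\qquad P\to(n:=n+1)\cdot PQP,\qquad Q\to(n:=n-1)\cdot{\downarrow}.$$
This program performs a balanced sequence of increments and decrements. It never touches $b$.

Let $M(P)$ contain all pairs of configurations with equal $n$, and let $M(Q)=S(Q)$. Then $M$ is a solution. To defend a pair in $M(P)$, Refuter repeatedly applies the second clause until some $P$ is frozen. This takes at most $d$ steps. He then applies the first clause to every unfrozen $P$, and sets the bit when he crosses a frozen one. The pending copies of $Q$ restore $n$.

So $M$ is a $d$-model for every $d$. By Theorem 1, no neutral extension proves that $P$ preserves $b$.

### 4.2 Adding a Ghost Clock

Given any system, replace $D$ by $D\times\mathbb N$ and let every clause increment the new component. The resulting system is clocked, and its runs project onto the original runs. Theorems 1 and 2 give the following.

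**Corollary 1.** *Let $X$ be a name and let $F,G$ be assertions. The sequent $F\Rightarrow\sigma:[X]G$ is valid iff $F\Rightarrow(\sigma,0):[X]\,G[\pi_1x/x]$ is provable over the clocked system.*

Thus a rule that erases a ghost clock restores completeness for partial correctness of recursive procedures. This rule mentions no program construct. Section 4.1 shows that it is not admissible in any neutral extension.

### 4.3 No Fixed $d$ Suffices

Let $D=\{0,1\}$ and $n\ge2$, and take
$$X\to\mathit{id}\cdot Y^n,\qquad Y\to\mathit{id}\cdot{\downarrow},\qquad Y\to\mathit{id}\cdot XQ,\qquad Q\to\{(1,1)\}\cdot{\downarrow}.$$
Put $M(X)=M(Y)=\mathit{id}\cup\{(0,1)\}$ and $M(Q)=\{(1,1)\}$. This is an $(n-1)$-model. After $X$ is unfolded, some $Y$ must be frozen, and Refuter uses it to move from $0$ to $1$.

No $n$-model contains $(0,1)$ in its value at $X$. Prover keeps all $n$ copies of $Y$. When one unfolds to $XQ$, she freezes everything except $X$. The frozen letters then begin with $\{(1,1)\}$, which Refuter cannot cross from $0$.

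Hence $\cdot\Rightarrow0:[X](x=0)$ is provable, although the system is expansive, and condition 3 of Theorem 1 requires $d\ge n$.

## 5 Soundness and Completeness of $\mathcal C$

### 5.1 Soundness in $d$-Models

We follow the usual infinite descent argument [7], with game ranks in place of lengths of runs.

**Lemma 2.** *Suppose that $\nu$ has a proof in a neutral extension in which every program contains at most $d$ occurrences of names. Then $\nu$ is valid in every $d$-model.*

*Proof.* Suppose that $\rho$ falsifies $\nu$ in a $d$-model $M$. By Lemma 1(3), we may assume that $M$ also interprets the auxiliary names.

Call an evaluation *frozen* if the values of program variables contain no names. Freezing all names in these values changes no truth value, and replaces each $\rho\alpha$ by some $v\le\rho\alpha$. So we may start with a frozen $\rho$.

Let a frozen evaluation falsify a sequent of the proof, and let a box on its right side have content $(w,s,B)$. Then $|w|\le d$, and $M(w)[s]$ meets $B$. By Lemma 1(1), $(w,s)$ has a rank for the target $B$. We call it the rank of the box. Conversely, a box whose content has a rank is false, since Prover may freeze every name.

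We now choose a premise and a frozen evaluation that falsifies it.

*Case 1: a neutral rule.* Take the premise and evaluation given by Definition 4, and freeze the evaluation. By (R1), no rank increases along a trace pair.

*Case 2: rule $([\alpha])$.* By (R2), the principal position has a successor $(u\,\rho\beta,s')$ of smaller rank. Take the premise for the corresponding clause and put $y\mapsto s'$. The new assertion on the left is true, and the new box on the right is false.

*Case 3: rule $([L])$.* If $\rho L={\downarrow}$, then $\rho$ falsifies the first premise, and the content of the principal box is unchanged. Otherwise $\rho L=aw$ for an action $a$. By (R2), there is $s'\in a[\rho\sigma]$ such that $(w\,\rho\beta,s')$ has smaller rank. Put $y\mapsto s'$ and $L'\mapsto w$. Then $y:[L']\psi$ is true, because $\sigma:[L]\psi$ is true. So the second premise is falsified.

In Cases 2 and 3, context boxes keep their contents. Iterating the choice gives an infinite path. Along every trace on it, ranks never increase, and they decrease at each progressive pair. This contradicts Definition 3. ∎

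### 5.2 Construction of a Cyclic Proof

Fix $d$, and let $m$ bound the lengths of the words $u$ in clauses. Take a data variable $z$ of sort $D$ and, for each name $X$, a data variable $\mu_X$ ranging over actions. The variables $\mu_X$ describe an interpretation $\mu$.

Closed programs may be used as data values. Thus there is an assertion $\mathit{Safe}(w,y)$, with parameters $\mu$ and $z$, saying that $(w,y)$ is safe in $G_d(\mu)$ for the target $\{z\}$.

Let $e$ be a data term denoting a word of actions, and let $\bar e$ denote their composition. Define
$$\alpha\sqsubseteq e\ =_{df}\ \forall y\,\forall y'\,(y\leadsto_\alpha y'\to(y,y')\in\bar e),\qquad H=_{df}\{X\sqsubseteq\mu_X\mid X\in N\}.$$

The following equivalences have proofs without cycles:
$$\begin{aligned}
y\leadsto_\downarrow y'&\ \leftrightarrow\ y=y',\\
y\leadsto_{\alpha\beta}y'&\ \leftrightarrow\ \exists y''\,(y\leadsto_\alpha y''\wedge y''\leadsto_\beta y'),\\
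y\leadsto_Ay'&\ \leftrightarrow\ \textstyle\bigvee_{A\to a\cdot u}\exists y''\,((y,y'')\in a\wedge y''\leadsto_uy').
\end{aligned}\tag{2}$$
The first uses $([\downarrow])$. The second uses $(\mathit{Seq})$ and $(\mathit{Rel})$. The third uses $([\alpha])$ from left to right and $(\langle\alpha\rangle)$ from right to left. In particular, $\alpha\sqsubseteq e$ and $\beta\sqsubseteq e'$ provably imply $\alpha\beta\sqsubseteq ee'$.

**Lemma 3.** *For every name $X$, $\mathcal C$ proves $H,\mathit{Safe}(X,y)\Rightarrow y:[X](x\ne z)$.*

*Proof.* For each tuple $\vec Y=(Y_1,\dots,Y_k)$ of names with $0\le k\le d+m$, let $\nu_{\vec Y}$ be the sequent
$$\begin{aligned}
&H,\ L_1\sqsubseteq r_1,\dots,L_k\sqsubseteq r_k,\ \ y:[L_0]\,\mathit{Safe}(Y_1r_1\cdots Y_kr_k,x)\\
&\qquad\Rightarrow\ y:[L_0Y_1L_1\cdots Y_kL_k](x\ne z).
\end{aligned}$$
Here the $r_i$ are data variables ranging over words of actions. We derive these finitely many sequents from each other.

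*Linking.* Consider a goal
$$\Gamma\Rightarrow y:[\beta_0Z_1\beta_1\cdots Z_l\beta_l](x\ne z),$$
where $H\subseteq\Gamma$, the $Z_j$ are names and $l\le d+m$. Suppose that $\Gamma$ proves, without cycles, each $\beta_j\sqsubseteq e_j$ and also $\mathit{Safe}(e_0Z_1e_1\cdots Z_le_l,y)$. By (R4) and $(\mathit{Rel})$, it then proves
$$y:[\beta_0]\,\mathit{Safe}(Z_1e_1\cdots Z_le_l,x).$$
Cuts and weakenings reduce the goal to an instance of $\nu_{\vec Z}$, and $(\mathit{Sub})$ reduces it to $\nu_{\vec Z}$. The right-hand box is traced throughout. We call this step a *link*.

*Deriving $\nu_{\vec Y}$.* Apply $([L])$ to $L_0$. The second premise is a renaming of $\nu_{\vec Y}$, so it returns there through $(\mathit{Sub})$, with progress. The first premise is
$$H,\ L_1\sqsubseteq r_1,\dots,L_k\sqsubseteq r_k,\ \mathit{Safe}(Y_1r_1\cdots Y_kr_k,y)\Rightarrow y:[Y_1L_1\cdots Y_kL_k](x\ne z).$$
If $k=0$, it closes by $([\downarrow])$, since $\mathit{Safe}(\downarrow,y)$ means $y\ne z$.

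Let $k\ge1$. For $I\subseteq\{1,\dots,k\}$, let $v_I$ be the data term obtained from $Y_1r_1\cdots Y_kr_k$ by replacing $Y_i$ with $\mu_{Y_i}$ for all $i\notin I$. By (R3) and $(\mathit{Ter})$, we can split into finitely many cases, one for each $I$ of size at most $d$. In case $I$ we assume that $(v_I,y)$ and all its successors are safe.

Group the variables $L_i$ and the names $Y_i$ with $i\notin I$ into maximal blocks. By $H$, the hypotheses $L_i\sqsubseteq r_i$ and (2), each block $\beta$ satisfies $\beta\sqsubseteq e$ for the corresponding block $e$ of $v_I$.

- If $1\notin I$, link to the tuple $(Y_i)_{i\in I}$. Its length is less than $k$.
- If $1\in I$, apply $([\alpha])$ to $Y_1$, which makes progress. In the premise for $Y_1\to a\cdot u$, the successor is safe by the case assumption. Link to the tuple consisting of the names of $u$ followed by $(Y_i)_{i\in I\setminus\{1\}}$. Its length is at most $m+d-1$.

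All side derivations are free of cycles. So every infinite path visits the sequents $\nu_{\vec Y}$ infinitely often, and the goal box forms a trace along it. Between consecutive visits, either the trace progresses or the tuple becomes shorter. Therefore the trace progresses infinitely often.

The sequent of the lemma links to $\nu_{(X)}$, with both blocks empty. ∎

### 5.3 Proof of Theorem 1

The implication 1 ⇒ 2 is trivial, and 2 ⇒ 3 follows from Lemma 2.

For 3 ⇒ 1, let $\nu$ be valid in all $d$-models. Using $(\mathit{Com})$, introduce a fresh variable $\mu_A$ for every name $A$ and every program variable $A$ of $\nu$, with the hypothesis
$$\forall y\,\forall y'\,((y,y')\in\mu_A\leftrightarrow y\leadsto_Ay').$$
Under these hypotheses we derive three facts.

First, (2) gives the assertion that $\mu$ is a solution.

Second, $H$ holds, so Lemma 3 gives $(y,z)\in\mu_X\to\neg\mathit{Safe}(X,y)$ for all $y$, $z$ and $X$. This says that $\mu$ is $d$-defensible.

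Third, by (2), every formula $y\leadsto_\alpha y'$ with $\alpha$ occurring in $\nu$ is equivalent to an assertion about the $\mu_A$. By $(\mathit{Rel})$ and induction on formulas, every formula of $\nu$ is equivalent to an assertion. That assertion expresses its truth in $\mu$ when each program variable $L$ has the value $\mu_L$.

By assumption, the statement that $\mu$ is a $d$-model entails the translated sequent. Rule $(\mathit{Ter})$ and cuts finish the proof. ∎

## 6 The Boundary of Completeness

### 6.1 Proof of Theorem 2

Let $M$ be a $1$-model. Since $S$ is the least solution, $S\subseteq M$. We prove the converse. In Cases 1 and 3 we use the following observation. If a play leads from $(X,s)$ to $(\downarrow,t)$, and each frozen name $Y$ is crossed by a pair in $S(Y)$, then $(s,t)\in S(X)$.

*Case 1: non-expansive systems.* Use induction on the strongly connected components of the call graph. Let $K$ be a component, and suppose that $M=S$ on all other components reachable from $K$.

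A clause of a name $X\in K$ contains at most one occurrence of a name from $K$. Otherwise $X$ would derive two copies of itself. So, starting from $(X,s)$, Prover can always keep the occurrence from $K$, if there is one, and freeze all other names. Every frozen name has its standard value. If $(s,t)\in M(X)$, Refuter reaches $(\downarrow,t)$ against this strategy. Hence $(s,t)\in S(X)$.

*Case 2: deterministic systems.* Every state $(w,s)$ with $w\in N^*$ has a unique maximal run. If this run is finite, then (1) and induction on its length give $M(w)[s]=S(w)[s]$.

Suppose that the run of $(X,s)$ is infinite, with first successor $(Y_1\cdots Y_n,s')$. There is an $i$ such that $Y_1\cdots Y_{i-1}$ terminates from $s'$ in some $s''$, and the run of $(Y_i,s'')$ is infinite. Prover keeps $X$ and, after the transition, keeps only $Y_i$. Since $M(Y_1\cdots Y_{i-1})[s']=\{s''\}$, Refuter either gets stuck or reaches $Y_i$ in configuration $s''$. Prover repeats the strategy there. The play never reaches $\downarrow$, so defensibility forces $M(X)[s]=\emptyset$.

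*Case 3: clocked systems.* Suppose that $M\ne S$. Among all names $X$ and pairs $(s,t)\in M(X)\setminus S(X)$, choose one with $h(t)$ least. Prover always keeps the last letter and freezes all other names. Consider a play that Refuter wins against her from $(X,s)$ for the target $\{t\}$.

The last letter remains a name until the final move. That move therefore uses a clause of a name, and starts in a configuration whose $h$-value is below $h(t)$.

Now proceed backwards through the play. Consider a move from $s'$ to $t'$ with $h(t')<h(t)$. If it unfolds a name, then $h(s')<h(t')$. If it crosses a frozen $Y$, then $(s',t')\in S(Y)$ by minimality, and again $h(s')<h(t')$. So every frozen name is crossed by a standard pair. This gives $(s,t)\in S(X)$, a contradiction.

In all three cases $S$ is the only $1$-model, and Theorem 1 gives completeness. ∎

### 6.2 Proof of Theorem 3

The non-expansive case is part of Theorem 2. Suppose that $Z$ derives a word with two copies of $Z$, and take the stated instance. By productivity, $S(X)=\mathit{id}$ for every name $X$. So the stated sequent is valid.

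Let $E$ be the set of names that derive a word containing $Z$. Define
$$M(X)=\begin{cases}D\times D&\text{if }X\in E,\\ \mathit{id}&\text{otherwise.}\end{cases}$$
Every name in $E$ has a clause that mentions a name in $E$. Every other name has at least one clause, and none of its clauses mentions a name in $E$. Hence $M$ is a solution. It falsifies the sequent, so by Theorem 1 it suffices to show that $M$ is $d$-defensible for every $d$.

For names outside $E$, apply Lemma 1(1) to $S\subseteq M$. Let $X\in E$ and $s,t\in D$. By the choice of $Z$ and productivity, there is a finite, fully expanded derivation tree with root $X$ and with $Z$-nodes
$$p_0,\dots,p_d,\ q_1,\dots,q_d$$
such that $p_i$ and $q_i$ are incomparable descendants of $p_{i-1}$, with $p_i$ to the left of $q_i$.

Refuter traverses this tree depth first, from left to right. At an unfrozen node he uses the clause prescribed by the tree. At a frozen node he skips the subtree. He leaves the configuration unchanged, except that he moves to $t$ at the first frozen $E$-node he meets. The play is finite and reaches $\downarrow$. He wins if some $E$-node is frozen.

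Suppose that none is. All ancestors of $p_d$ are $E$-nodes, so the play reaches a word that begins with $p_d$. For each $i\ge1$, consider the lowest common ancestor of $p_i$ and $q_i$, and take its child on the path to $q_i$. These $d$ children are distinct $E$-nodes, and all of them are pending in the current word. With $p_d$, they give $d+1$ unfrozen $E$-nodes. Prover must freeze one, a contradiction. ∎

## 7 Decidability of Provability

Let $D$ be finite. The difficulty is the quantifier over $d$ in Theorem 1. We remove it with a second game, in which Prover records which calls she may later need.

Fix a solution $M$, a name $X$ and $s_0,t\in D$. A *task* is a triple $(Y,s,\mathcal F)$, where $Y\in N$, $s\in D$ and $\mathcal F$ is a family of subsets of $D$.

**Definition 7 (Plan Game).** The first task is $(X,s_0,\{D\setminus\{t\}\})$. A round from a task $(Y,s,\mathcal F)$ has three moves.

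1. Refuter chooses a transition $(Y,s)\longrightarrow(Y_1\cdots Y_n,s')$.
2. Prover chooses a *plan*. This is a graph whose layers are families $\mathcal F_0,\dots,\mathcal F_n$ of subsets of $D$, with $\mathcal F_n=\mathcal F$ and $s'\in\bigcup\mathcal F_0$. For $1\le i\le n$, each vertex $U\in\mathcal F_{i-1}$ is of one of two kinds:
   - *plain*, with exactly one edge, to some $U'\in\mathcal F_i$ such that $M(Y_i)[U]\subseteq U'$;
   - *marked*, with edges to the members of some subfamily $\mathcal G\subseteq\mathcal F_i$.
3. Refuter chooses a marked vertex $U\in\mathcal F_{i-1}$ and $s''\in U$. The next task is $(Y_i,s'',\mathcal G)$, where $\mathcal G$ is the subfamily chosen for $U$.

A player who cannot move loses. The *graph of a play* is the union of its plans, with the last layer of each plan identified with the family of its task. The first family consists of one vertex, the *sink*. Prover wins an infinite play unless its graph contains a backward-infinite path $\cdots\to U_2\to U_1\to U_0$ with infinitely many marked vertices.

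There are finitely many tasks and plans. A backward-infinite path passes through the families of all sufficiently late tasks. A Büchi automaton can guess these vertices, check that consecutive guesses are connected in the intervening plan, and check that marks occur infinitely often. So the winning condition is $\omega$-regular.

We use the Büchi–Landweber theorem [8]: in a game on a finite graph with an $\omega$-regular winning condition, the winner is computable and has a finite-memory winning strategy. The next lemma is proved in Appendix A.

**Lemma 4.** *Prover wins the plan game iff, for some $d$, the position $(X,s_0)$ is safe in $G_d(M)$ for the target $\{t\}$.*

*Proof of Theorem 4.* There are finitely many solutions, and the sets of $d$-models decrease with $d$. So for large $d$, the $d$-models are exactly the solutions that are $d'$-models for every $d'$.

By Lemma 4, a solution $M$ is of this kind iff Refuter wins the plan game for every $X$ and every $(s_0,t)\in M(X)$. We can therefore list these solutions. By Theorem 1, the given sequent is provable iff it is valid in each of them. This is a finite check, since a program variable matters only through its relation on $D$. ∎

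## 8 Related Work

The logic $DL_p$ is due to Zhang [23,24]. Cyclic proofs by symbolic execution appear earlier in [5]. Completeness results are known for propositional dynamic logic [12], for while programs [6], and for $DL_p$ under the condition of [24]. These give sufficient conditions. Theorem 1 describes the provable sequents of every recursive system, including the systems for which completeness fails.

Several calculi use stronger mechanisms. Dam and Gurov [11] introduce explicit ordinal approximants to handle cuts and changing process structure. Schöpp and Simpson [19] use approximants to obtain completeness for context-free processes. Rowe and Brotherston [18] combine a procedure rule with ordinal labels to prove termination. Theorem 3 shows that, in our setting, something beyond execution steps and neutral rules is necessary.

Rule $([L])$ follows the treatment of process variables in [11,20]. The clock of Section 4.2 is related to step indices [2] and auxiliary variables [17]. Hoare logic is complete for recursive procedures with extensional assertions [15], so our obstacle differs from Clarke's undecidability obstacle [9].

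Non-standard models have long been used to measure verification methods [1,10]. Berardi and Tatsuta [3] use one to show that cyclic proofs can be stronger than explicit induction. Oda, Brotherston and Tatsuta [16] prove a lower bound for cut-free cyclic proofs. Our models bound cyclic proofs with arbitrary cuts, and the bound is exact.

Non-expansive grammars generate the derivation-bounded, or finite-index, languages [13]. The use of sets of return configurations in the plan game comes from pushdown games [22]. The replacement of boundedness by an $\omega$-regular condition, followed by pumping a finite-memory strategy, is an idea we take from Bojańczyk [4].

Reachability logic [21] and coinductive verification [14] are language-independent and relatively complete. Their assertions can describe the syntax of the remaining program, so they lie outside our negative results.

## 9 Some Discussions & Future Work

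Cyclic symbolic execution handles all deterministic recursion and all non-expansive recursion. For every other productive scheme, it fails on an instance with one bit of data. Lifting further consequences of the recursion equations does not help, while a ghost clock does.

The separation of programs from assertions is essential to the negative results. An assertion saying that the remaining program consists of copies of $P$ would supply the missing invariant in Section 1.2. The positive results use the extensional assertion language and the additions listed in Remark 1. We do not claim them for the primitive rules of [23] alone.

Two questions remain open. One is the complexity of the problem in Theorem 4. The other is the corresponding boundary for parallel and higher-order programs, where a hidden component can no longer be summarized by a relation on configurations.

## A Other Propositions and Proofs

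### Proof of Lemma 1

A winning strategy for Refuter in $G_d(M)$ also works in $G_d(M')$, since frozen letters only become larger. For part 1, choose intermediate configurations witnessing $(s,t)\in M(w)$. Refuter treats the letters of $w$ in order. He crosses an action or an already frozen name directly. For an unfrozen name, he uses his strategy for the chosen pair. Prover's moves, restricted to the descendants of that name, are legal moves in the game started from it. So he finishes each letter in the chosen configuration.

Next, let $M$ be $d$-defensible with $M\subseteq\Phi(M)$. We claim that $\Phi(M)$ is $d$-defensible. Let $(s,t)\in\Phi(M)(X)$. If Prover freezes $X$, Refuter moves to $t$. Otherwise he chooses a successor $(u,s')$ with $(s',t)\in M(u)$ and applies part 1.

By induction, every $\Phi^n(M)$ is $d$-defensible. The union of this increasing chain is $d$-defensible by part 1, and is a solution by continuity.

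Starting from the empty interpretation gives part 2. For part 3, start from the given $d$-model and assign $\emptyset$ to the auxiliary names. The iteration leaves the original names unchanged, since their clauses mention only original names. ∎

### Proof of Lemma 4

The *weight* of a path is its number of marked vertices.

**From safety to the plan game.** Suppose that $(X,s_0)$ is safe in $G_d(M)$. Write $\mathit{Sf}(w)$ for the set of $s$ such that $(w,s)$ is safe.

We first show that every transition preserves safety. For actions this is (R4). Let $(Yw,s)$ be safe, with successor $(uw,s')$. The word given by (R3) is $Yv$ or $M(Y)v$, for some $v\le w$.

- In the first case $(uv,s')$ is safe, so $(uw,s')$ is safe by (R1).
- In the second case $M(u)[s']\subseteq M(Y)[s]\subseteq\mathit{Sf}(v)$, because $M$ is a solution. Prover wins from $(uw,s')$ by freezing all of $u$ and replacing $w$ with $v$.

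Now define
$$\mathcal F(w)=\{\mathit{Sf}(v)\mid v\le w,\ |v|\le d\}.$$
For $U\in\mathcal F(w)$, let $c_w(U)$ be the least $|v|$ with $v\le w$ and $\mathit{Sf}(v)=U$. To each task $(Y,s,\mathcal F)$, Prover attaches a word $w$ such that

- $\mathcal F=\mathcal F(w)$ and $s\in\mathit{Sf}(Yw)$;
- every path starting at a vertex $U\in\mathcal F$ has weight at most $c_w(U)$.

Initially $w={\downarrow}$.

Suppose that Refuter chooses the successor $(Y_1\cdots Y_n,s')$. Put $w_i=Y_{i+1}\cdots Y_nw$ and $\mathcal F_i=\mathcal F(w_i)$. The position $(w_0,s')$ is safe, so $s'\in\bigcup\mathcal F_0$ by (R3). For each $U\in\mathcal F_{i-1}$, choose $v\le w_{i-1}$ with $\mathit{Sf}(v)=U$ and $|v|$ least.

- If $v=M(Y_i)v'$, make $U$ plain, with an edge to $\mathit{Sf}(v')$. This is legal by (R4), and $c_{w_i}(\mathit{Sf}(v'))\le|v|$.
- If $v=Y_iv'$, mark $U$ and take $\mathcal G=\mathcal F(v')\subseteq\mathcal F_i$. Each $U'\in\mathcal G$ satisfies $c_{w_i}(U')\le c_{v'}(U')\le|v|-1$.

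By downward induction on $i$, every path from $U\in\mathcal F_i$ has weight at most $c_{w_i}(U)$. If Refuter selects a marked vertex, the invariant holds for the next task with the corresponding word $v'$. So Prover can always move, and all weights are at most $d$. She wins.

**A winning strategy has bounded weights.** Conversely, fix a finite-memory winning strategy for Prover in the plan game. We claim that some $k$ bounds the weights of all paths in all plays consistent with it.

Each plan contributes a bounded weight to a path. So a path of sufficiently large weight passes through the families of two rounds with the following properties. The rounds have the same task and the same memory state. The path uses the same subset of $D$ in both families. It meets a marked vertex in one of the intervening plans. Refuter can repeat his moves between these rounds forever. This produces a backward-infinite path with infinitely many marks, contradicting the choice of the strategy.

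A plain vertex has one outgoing edge, and a marked vertex has at most $2^{|D|}$. Hence at most
$$d=\sum_{j=0}^{k}2^{j|D|}$$
marked vertices are reachable from any vertex.

**From the plan game to safety.** Assign a word to each vertex. The sink has the word $\downarrow$. A vertex in layer $i$ of a plan has the word $Y_{i+1}\cdots Y_n$, followed by the word of the layer from which the task's family was taken. Each edge deletes the first letter. So a vertex other than the sink that is reachable from $U$ in $j$ steps corresponds to letter $j+1$ of the word of $U$.

Prover plays $G_d(M)$ from $(X,s_0)$ as follows. She first keeps $X$, copies Refuter's transition into the plan game, and obtains a plan from her strategy. From then on she maintains a finite play consistent with that strategy, and a vertex $U$ of its graph, such that

- the current configuration belongs to $U$;
- the current program is the word of $U$, with some names frozen;
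- every letter corresponding to a marked vertex reachable from $U$, including $U$ itself, is unfrozen.

Initially $U$ is a member of $\mathcal F_0$ that contains the current configuration. At each turn she keeps the letters in the third condition and freezes all others. This leaves at most $d$ names.

If $U$ is plain, the first letter is now frozen. Every move of Refuter ends in the unique successor of $U$, which becomes the new vertex.

If $U$ is marked, Refuter must unfold the first letter. Prover truncates her stored play after the plan in which $U$ was marked. She extends it with the choice of $U$ and the current configuration, then with Refuter's transition, and then with the plan given by her strategy. The new vertex is a member of the first layer of that plan that contains the new configuration. All new letters are unfrozen. Every old vertex reachable from the new vertex was reachable from $U$. So the invariant is preserved.

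If the program becomes $\downarrow$, then $U$ is the sink $D\setminus\{t\}$. Refuter therefore never reaches $(\downarrow,t)$, and $(X,s_0)$ is safe. ∎
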